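# Contour averaging without a gradient condition, and the limits of variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a $d$-variate density of Hölder smoothness $p>1$ on a region where each point lies on a uniformly smooth piece of contour, of smoothness $q\ge\max(p,2)$. The gradient may vanish. We construct an estimator whose uniform error in the interior of the region is of order $(\log n/n)^{p/(2p+d_*)}$, where $d_*=1+(d-1)\max(p/q,1/2)$. The exponent is minimax optimal when $d=2$ or $3$, and in every dimension when $q\le 2p$. In the plane, if $p>2$ and $1/p+1/q<3/4$, a kernel estimator averaged along estimated contours converges at rate $n^{-4/11}$, with the asymptotic bias and variance of an average along true contours. Cheng and Hall obtained this rate for $p=q>8/3$ and a nonvanishing gradient. For locally monotone densities in dimension $d\ge4$ we give upper and lower bounds on the effective dimension, both tending to $2$ as $q\to\infty$.

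*AMS subject classifications:* primary 62G07; secondary 62C20, 62H12

*Keywords:* Kernel method; Level set; Minimax rate; Nonparametric density estimation; Variance reduction

## 1. Introduction

We show that averaging a density estimator along estimated contours reduces variance even where the surface is flat, and we find how large the reduction can be. The method is due to Cheng and Hall [3]. Their strongest result, Theorem 3.3, treats a bivariate density with nonvanishing gradient and Hölder smoothness $p>8/3$. It says that averaging along a fitted parabola is asymptotically equivalent to averaging along the true contour, and it yields the rate $n^{-4/11}$. Under that much smoothness the same rate is available from a kernel of higher order.

We separate the smoothness $p$ of the surface from the smoothness $q\ge\max(p,2)$ of its contours, and obtain three improvements. First, the rate $n^{-4/11}$ and its normal limit law hold whenever $p>2$ and $1/p+1/q<3/4$, with no condition on the gradient. Where the gradient is nonzero, the uniform equivalence of [3] holds too. Secondly, for $p>1$ we find the minimax exponent for uniform estimation in two and three dimensions. It beats the classical exponent $p/(2p+d)$ whenever $q>p$. Thirdly, in these dimensions the gain stops at $q=2p$, because neighbouring contours can pinch together. In particular, for bivariate densities with $p=2$ the minimax exponent is $4/11$ for every $q\ge4$.

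Our assumptions allow ridges, valleys and plateaux. They exclude isolated modes and nondegenerate saddles, near which contours are not uniformly smooth. The lower bounds require that the constants defining the class not be too restrictive. When $q>2p$ a logarithmic gap remains for $d=2,3$, and a gap in the exponent remains for $d\ge4$. Our pilot estimator depends on the constants of the class and is not a practical algorithm. We do not treat regression or edge effects.

Variance reduction by constant factors was developed further by Cheng and Peng [4]. The closest work on rates is that of Juditsky, Lepski and Tsybakov [7], who studied uniform estimation of $f\circ G$ for a smooth index $G$. They gave lower bounds for all orders of smoothness, and matching estimators for orders up to two. Integrated losses for such models were treated in [1, 10]. We assume no index, and the saturation described above has no counterpart in the exponents of [7]. A single smooth level set, under a margin condition, was studied by Tsybakov [11], and finitely many smooth edges by Dossal, Le Pennec and Mallat [5]. Our pilot follows the minimum distance principle of Yatracos [13], in the form used for uniform loss by Maillard [8]. Combining multiscale constraints with an interpolation inequality goes back to Nemirovski [9]. The new ingredient here is the inequality itself, Proposition 4.1.

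Section 2 describes the method, Section 3 states its properties, and Section 4 contains the proofs.

## 2. Methodology

### 2.1. The method

For $r>1$, let $k$ be the largest integer less than $r$. Let $\|f\|_r$ be the largest of the supremum norms of the partial derivatives of $f$ of orders $0,\dots,k$, and the $(r-k)$-Hölder constants of those of order $k$. Write $\mathcal B(x,r)$ for the closed ball with centre $x$ and radius $r$.

Fix $d\ge2$, $p>1$, a finite $q\ge\max(p,2)$, constants $B,\rho>0$, and a bounded open set $\mathcal S\subset\mathbb R^d$. Put $\mathcal S_\varepsilon=\{x:\mathcal B(x,\varepsilon)\subseteq\mathcal S\}$. Let $\mathcal G$ be the class of probability densities $g$ on $\mathbb R^d$ that satisfy the following two conditions.

$(C_p)$ $\|g\|_p\le B$ on $\mathcal S$.

$(C_q)$ For each $x\in\mathcal S$ there are orthonormal coordinates $(s,y)\in\mathbb R^{d-1}\times\mathbb R$ with origin $x$, and a function $P$ on $\{|s|\le\rho\}$, such that $P(0)=0$, $\nabla P(0)=0$, $\|P\|_q\le B$ and $g(s,P(s))\equiv g(x)$.

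We call these coordinates the *frame* of $x$, and write $\mathcal D(x)$ for the graph of $P$. If there is more than one choice, we fix one. For $p\ge2$, the implicit function theorem shows that $(C_p)$ and a nonvanishing gradient imply $(C_q)$ with $q=p$, on any relatively compact open subset of $\mathcal S$ and for suitable constants. The setting of [3] is therefore included.

Let $X_1,\dots,X_n$ be independent with density $g\in\mathcal G$, and for the rest of this subsection let $d=2$. From the first $n_0=\lfloor n/\log n\rfloor$ observations compute the pilot $\bar g_{n_0}\in\mathcal G$ of Section 2.2, and let $\hat{\mathcal D}(x)$ be its contour through $x$. From the others compute
$$\hat g(x)=\frac1{(n-n_0)h^2}\sum_{i>n_0}K\Big(\frac{x-X_i}h\Big).$$
Our estimator $\tilde g(x)$ is the average of $\hat g$, with respect to arc length, over $\hat{\mathcal D}(x)\cap\mathcal B(x,\lambda h)$. It is nonnegative when $K$ is. The ideal estimator $\check g_{\rm cont}(x)$ is the average over $\mathcal D(x)\cap\mathcal B(x,\lambda h)$.

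### 2.2. Choice of pilot estimator

Let $\mathcal R$ be the class of sets $\mathcal S\cap\{\pi_1>0,\dots,\pi_4>0\}$, where the $\pi_j$ are polynomials of degree at most $q$. Let $\mathcal R_0$ be the subclass defined by rational coefficients. Write $|R|$ for volume and $\mu_n$ for the empirical measure of $X_1,\dots,X_n$, and put $\beta_n=n^{-1}\log n$.

Fix a sequence in $\mathcal G$ that is dense in $\mathcal G$ for the $L_1(\mathcal S)$ norm. The pilot $\bar g_n$ is its first member $f$ such that
$$\Big|\mu_n(R)-\int_Rf\Big|\le C_0\{(|R|\beta_n)^{1/2}+\beta_n\}\quad\text{for all }R\in\mathcal R_0. \tag{2.1}$$
If no member qualifies, take the first member of the sequence.

### 2.3. Why the gain is limited

Let $\Phi$ be a smooth step from $0$ to $1$, and consider the surface $h^p\Phi\{y/(h+|s|^2)\}$. It has smoothness $p$, and its contours are parabolic. They form a band whose width at its neck is $h$. Shifting the band by $h$ changes the surface by $h^p$ at the neck, but by much less elsewhere.

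In the plane the squared $L_2$ norm of the change is of order $h^{2p+3/2}$, like that of a bump on an $h\times h^{1/2}$ rectangle. Thus, however smooth the contours are, the data may carry little information about them beyond distance $h^{1/2}$. This is the length of the kernel in Theorem 3.3 of [3].

## 3. Theoretical properties

### 3.1. Pilot approximation

Put
$$d_*=1+(d-1)\max(p/q,\,1/2),\qquad \kappa=p/(2p+d_*).$$

**Theorem 3.1.** *Let $C_0$ be sufficiently large. For each $\varepsilon>0$ there is $C>0$ such that*
$$\sup_{g\in\mathcal G}P_g\Big\{\sup_{x\in\mathcal S_\varepsilon}|\bar g_n(x)-g(x)|>C\beta_n^{\kappa}\Big\}=O(n^{-2}). \tag{3.1}$$

### 3.2. Density estimation

In this subsection and the next, $d=2$ and $C_0$ is as in Theorem 3.1. We assume the following.

$(C_K)$ The kernel $K$ is a radial probability density with compact support and a Hölder continuous gradient.

$(C_{h,\lambda})$ $h\asymp n^{-\gamma}$ and $\lambda\asymp n^{6\gamma-1}$, where $1/6\le\gamma<\min(1/5,\kappa/2)$.

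Define
$$K_\lambda(z)=\frac1{2\lambda}\int_{-\lambda}^\lambda K\{z+(t,0)\}\,dt,\qquad \sigma_n^2=\frac1{nh^2}\int K_\lambda^2,\qquad k_2=\int z_1^2K(z)\,dz,$$
and $\delta_n=\{n^{-1}(\log n)^2\}^\kappa$. Under $(C_{h,\lambda})$ we have $\sigma_n\asymp h^2$ and $\delta_n=o(h^2)$.

**Theorem 3.2.** *Let $d=2$, $p>2$ and $g\in\mathcal G$, and assume $(C_K)$ and $(C_{h,\lambda})$.*

*(i) For each $x\in\mathcal S$, whether or not $\nabla g(x)=0$,*
$$\sigma_n^{-1}\{\tilde g(x)-g(x)-\tfrac12k_2h^2\nabla^2g(x)\}\to N(0,g(x))$$
*in distribution, and $\tilde g(x)-g(x)=O_p(h^2)$ uniformly over $\mathcal G$. Both statements also hold for $\check g_{\rm cont}(x)$.*

*(ii) Let $\mathcal T\subset\mathcal S$ be a compact set on which $\nabla g\ne0$. With probability one, for large $n$ and uniformly in $x\in\mathcal T$, the curve $\hat{\mathcal D}(x)$ is near $x$ the graph of a function $\hat P$ in the frame of $x$, and*
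$$\hat P^{(j)}(0)-P^{(j)}(0)=O(\delta_n^{1-j/q})\quad(0\le j<q),\qquad \tilde g(x)=\check g_{\rm cont}(x)+o(h^2).$$
*Part (ii) remains true if $\hat g$ is computed from the whole sample.*

### 3.3. Performance advantages

The choice $\gamma=1/6$ is allowed for every $p>2$, and gives the constant-factor variance reduction of [3]. The choice $\gamma=2/11$ gives the $h$ and $\lambda$ of their Theorem 3.3. It is allowed exactly when
$$p>2\quad\text{and}\quad 1/p+1/q<3/4.$$
Taking $q=p$ recovers their condition $p>8/3$. If $q\ge4$, any $p>2$ suffices. In either case part (ii) also gives the accuracy for tangent direction and curvature stated in their (3.9).

Longer averages are possible too. If $p=3$ and $q=6$, every $\gamma\in[1/6,1/5)$ is allowed. The rate can then be arbitrarily close to the univariate rate $n^{-2/5}$, whereas three derivatives alone give $n^{-3/8}$.

### 3.4. Higher dimensions, and optimality

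Let $\mathcal G^+$ consist of those $g\in\mathcal G$ that are locally monotone in the following sense.

$(C_+)$ For each $x\in\mathcal S$ there is a unit vector $e$ such that $g(z')\ge g(z)$ whenever $z,z'\in\mathcal S\cap\mathcal B(x,\rho)$ and $z'-z$ makes an angle of at most $\pi/3$ with $e$.

This condition allows flat regions. It holds locally, for small $\rho$, wherever the gradient is nonzero.

**Theorem 3.3.** *Let $d\ge4$ and $q>2p$, and construct the pilot from $\mathcal G^+$. Then Theorem 3.1 holds with $\mathcal G$ replaced by $\mathcal G^+$ and $d_*$ replaced by $2+(d-3)p/q$.*

For the lower bounds, put $r_n=\beta_n^{1/\{2+1/p+(d-1)/q\}}$ and
$$r_n'=\begin{cases}n^{-p/(2p+3/2)},&d=2,\\ (n\log n)^{-p/(2p+2)},&d=3,\\ n^{-p/\{2p+2+(d-3)/q\}},&d\ge4.\end{cases}$$

**Theorem 3.4.** *Let $B$ be sufficiently large and $\rho$ sufficiently small, and let $\mathcal S_\varepsilon$ have nonempty interior. For some $c>0$,*
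$$\liminf_{n\to\infty}\ \inf_T\ \sup_{g\in\mathcal G^+}P_g\Big\{\sup_{x\in\mathcal S_\varepsilon}|T(x)-g(x)|\ge c\max(r_n,r_n')\Big\}>0,$$
*where $T$ ranges over all estimators. The same is true of the error at any single point of $\mathcal S$, if $\beta_n$ is replaced by $n^{-1}$ in $r_n$.*

Since $\mathcal G^+\subseteq\mathcal G$, the minimax rate on $\mathcal G$ is exactly $\beta_n^\kappa$ when $q\le2p$. When $q>2p$ and $d=2$ or $3$, it is $n^{-\kappa}$ up to a logarithmic factor. When $q>2p$ and $d\ge4$, the effective dimension of $\mathcal G^+$ lies between $2+(d-3)/q$ and $2+(d-3)p/q$.

The restriction $\gamma<\kappa/2$ in Theorem 3.2 is also sharp, apart from its endpoint. If $\kappa/2<\gamma<1/5$, the ideal estimator still has error $O_p(h^2)$ uniformly over $\mathcal G$. By Theorem 3.4, no estimator based on the data alone does.

## 4. Proofs

Put $m=d-1$. The letters $c,C$ denote positive constants that may change from line to line. In a coordinate system $(s,y)$ we call the $y$ direction vertical.

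### 4.1. Proof of Theorem 3.1

Here and in Section 4.3, $g_1,g_2\in\mathcal G$ and $v=g_1-g_2$. The number $\phi>0$ is sufficiently small, and $h=\phi^{1/p}$. We consider points $x_0$ such that
$$v(x_0)=\phi,\qquad |v|\le2\phi\ \text{ on }\ \mathcal N=\mathcal B(x_0,\phi^{1/(4q)})\subseteq\mathcal S. \tag{4.1}$$
Say that $v$ is *visible at volume $V$* if some $R\in\mathcal R$, with $R\subseteq\mathcal N$ and $|R|>0$, satisfies
$$\Big|\int_Rv\Big|\ge c\phi(|R|V)^{1/2}.$$
It suffices that $|R|\ge cV$ and that the mean of $v$ over $R$ be at least $c\phi$ in absolute value.

**Proposition 4.1.** *Under (4.1), $v$ is visible at volume $V_0=h\min(h^{1/2},\phi^{1/q})^m$. The constants depend only on $d,p,q,B,\rho$.*

We first deduce the theorem. The class $\mathcal R_0$ is countable and has finite Vapnik–Chervonenkis dimension. For such a class, the relative deviation inequalities [2, Theorem 5.1] and Sauer's lemma show that, with probability at least $1-n^{-2}$,
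$$|\mu_n(R)-\mu(R)|\le C[\{\mu(R)\beta_n\}^{1/2}+\beta_n]\quad\text{for all }R\in\mathcal R_0,$$
where $\mu$ is the true distribution. Also $\mu(R)\le B|R|$. On this event, for large $C_0$, every member of the dense sequence that is close enough to $g$ satisfies (2.1). Hence $v=\pm(\bar g_n-g)$ satisfies
$$\Big|\int_Rv\Big|\le2C_0\{(|R|\beta_n)^{1/2}+\beta_n\}. \tag{4.2}$$
By dominated convergence this extends to all $R\in\mathcal R$.

Since $v$ is Lipschitz, applying (4.2) to balls gives $|v|\le C\beta_n^{1/(d+2)}$ on $\mathcal S_{\varepsilon/4}$. Start at any $x\in\mathcal S_\varepsilon$ with $v(x)\ne0$. Whenever the ball of radius $|v(x)|^{1/(4q)}$ about the current point $x$ contains a point where $|v|>2|v(x)|$, move there. The radii increase geometrically and are $o(1)$, so the total distance travelled is $o(1)$ and the process stops. For a suitable sign of $v$, the final point satisfies (4.1), with $\phi$ at least the initial value of $|v|$.

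The set $R$ of Proposition 4.1 has $|R|\ge cV_0$, because $|v|\le2\phi$ on it. Thus (4.2) gives $\phi V_0^{1/2}\le C(\beta_n^{1/2}+\beta_nV_0^{-1/2})$, whence $\phi^2V_0\le C\beta_n$. Since $\phi^2V_0=\phi^{1/\kappa}$, the theorem follows.

The proposition needs two lemmas. The first says that contours at different levels are nearly parallel.

**Lemma 4.2.** *There are $\rho_1\le\rho$ and $B_1\ge B$ such that the following hold for $g\in\mathcal G$.*

*(a) In any orthonormal coordinates, let $z\in\mathcal S$ and $|z|\le\rho_1$. Suppose the unit normal to $\mathcal D(z)$ at $z$ has vertical component at least $1/10$ in absolute value. Then $\mathcal D(z)$ contains the graph, through $z$, of a function $Q$ on $\{|s|\le\rho_1\}$ with $\|Q\|_q\le B_1$. We call $Q$ a level graph.*

*(b) Level graphs $P,Q$ at different levels do not meet. For $|s|,|\tilde s|\le\rho_1/2$, their gap $\delta=|Q-P|$ satisfies*
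$$|\nabla\delta(s)|\le C\delta(s)^{1/2},\qquad \delta(\tilde s)\le2\delta(s)+C|s-\tilde s|^2.$$

*(c) In the frame of $x$, let $z=(s,y)\in\mathcal S$ be sufficiently close to $x$, with $g(z)\ne g(x)$. Then a level graph $Q$ passes through $z$, and $|\nabla Q(s)|\le C(|s|+|y|^{1/2})$.*

*Proof.* Part (a) is the implicit function theorem.

Part (b) is Glaeser's inequality [6]. The gradient of $\delta$ is bounded and Lipschitz. A step of length $|\nabla\delta(s)|/C$ against the gradient, for large $C$, therefore gives $0\le\delta(s)-|\nabla\delta(s)|^2/(2C)$. Thus $\delta^{1/2}$ is Lipschitz, and both bounds follow.

For (c), each unit vector $e$ tangent to $\mathcal D(z)$ at $z$ gives a curve $z+\tau e+O(\tau^2)$ in $\mathcal D(z)$. If the vertical component of $e$ were at least $1/2$, this curve would cross $\mathcal D(x)$ for some $|\tau|\le4|z|$, which is impossible. So (a) applies. Then (b) gives $|\nabla Q(s)|\le|\nabla P(s)|+C|y-P(s)|^{1/2}$, and the bound follows. ∎

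Taylor's theorem and the equivalence of norms on polynomials show that
$$\|f\|_p\le C\ \text{ and }\ |f|\le C\phi\text{ on }\mathcal B(z,h)\quad\Longrightarrow\quad|\nabla f(z)|\le C\phi/h. \tag{4.3}$$
Below, $v$ is evaluated only within $C(h^{1/2}+\phi^{1/q})$ of $x_0$, which is well inside $\mathcal N$. At all such points $|\nabla v|\le C\phi/h$. Fix $\eta=ch\le h/2$ so that
$$v\ge3\phi/4\quad\text{on }\mathcal B(x_0,2\eta). \tag{4.4}$$

The second lemma compares two monotone bands of contours. It uses the fact that the integrated distance between corresponding contours is as smooth as the contours themselves.

**Lemma 4.3.** *Assume (4.1), and take coordinates with origin within $h$ of $x_0$. Let $0<L\le\phi^{1/q}$, $ch\le H\le\phi^{1/q}$ and $0<b-a\le Ch$. For $i=1,2$ and $t\in[a,b]$, let $P_{i,t}$ be a level graph of $g_i$ at level $t$, with $|P_{i,t}(0)|\le H$. Suppose that, for each $|s|\le L$, both $g_i(s,\cdot)$ are nondecreasing on an interval containing all the $P_{i,t}(s)$. Put*
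$$J(s)=\int_a^b\{P_{2,t}(s)-P_{1,t}(s)\}\,dt.$$
*If $J(0)\ge c\phi(hH)^{1/2}$, then $v$ is visible at volume $V(L)=h^2L^m/(h+L^2)$.*

*Proof.* Write $J_0=J(0)$, so that $J_0\ge c\phi h$. We have $\|J\|_q\le Ch$. For a small constant $\xi$, the Taylor polynomial of $J$ at $0$ is therefore within $C\xi^q\phi h\le J_0/4$ of $J$ on $\{|s|\le\xi L\}$. By Markov's inequality for polynomials, this ball contains an open ball $U$ of radius $c\xi L$ on which the polynomial is at least $J_0/2$ in absolute value. Interchanging $g_1$ and $g_2$ changes only the signs of $J$ and $v$, so we may assume $J\ge J_0/4$ on $U$.

By Lemma 4.2(b) there is $w=C(H+L^2)\ge H$ such that $P_{i,b}-P_{i,a}\le w$ on $U$. Put $y_-=P_{1,a}$ and $y_+=\min(P_{2,b},y_-+3w)$. On $U$ we have $y_-<y_+$, since $J>0$. We claim that
$$\int_{y_-(s)}^{y_+(s)}v(s,y)\,dy\ge J_0/4\qquad(s\in U). \tag{4.5}$$

Let $\chi(t)=\min\{b,\max(a,t)\}$. Monotonicity and Fubini's theorem give
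$$J(s)=\int[\chi\{g_1(s,y)\}-\chi\{g_2(s,y)\}]\,dy, \tag{4.6}$$
the integral being over the interval in the hypothesis. Suppose $y_+=P_{2,b}$. On $(y_-,y_+)$ we have $g_1\ge a$ and $g_2\le b$, so the integrand is at most $v$. Elsewhere it is at most $0$. This proves (4.5) in that case.

Otherwise $P_{1,b}\le y_-+w$ and $P_{2,a}>y_-+2w$. Then $v\ge0$ on $(y_-,y_+)$, and $v\ge b-a$ on its middle third. The integral in (4.5) is then at least $w(b-a)\ge J_0/2$, because $J_0\le2H(b-a)$.

Now replace $P_{1,a}$ and $P_{2,b}$ by their Taylor polynomials at $0$. The limits in (4.5) move by at most $C\xi^q\phi$, so the integral changes by at most $C\xi^q\phi^2\le J_0/8$. The resulting region $R$ over $U$ belongs to $\mathcal R$, and satisfies $\int_Rv\ge|U|J_0/8$ and $|R|\le3w|U|$. Hence
$$\frac1{|R|}\Big(\int_Rv\Big)^2\ge c\phi^2hL^m\frac H{H+L^2}\ge c\phi^2V(L).\qquad∎$$

*Proof of Proposition 4.1.* Let $\mathcal D_i$ be the contour of $g_i$ through $x_0$, and let $\alpha$ be the sine of the angle between their tangent planes at $x_0$. Put $\ell=\xi h^{1/2}$. The small constant $\xi$ is fixed in Case 1, where the constants $C$ do not depend on it. Let $M$ be the maximum of $|\nabla g_1|$ on $\mathcal B(x_0,\eta)$, and let $A$ be a large constant, fixed in Case 2.

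**Case 1: $Y\equiv\alpha\ell\ge h$.** We shall find two flat pieces over which $g_2$ has nearly the same mean but $g_1$ does not. Note that
$$h\le Y\le\ell,\qquad \ell^2\le\xi^2Y,\qquad Y^{1/2}\le\xi\alpha.$$
Use the frame of $x_0$ for $g_2$, and write $s=(s_1,s_2)\in\mathbb R\times\mathbb R^{m-1}$. Rotate so that $\mathcal D_1$ has unit normal $\nu=(\alpha,0,(1-\alpha^2)^{1/2})$ at $x_0$. Put $u=g_2-g_2(x_0)$.

*Step 1: size of $u$.* Let $z$ lie in $\{|s|\le10\ell,\ |y|\le3Y\}$, with $u(z)\ne0$. By Lemma 4.2(b,c), the level graph $Q$ of $g_2$ through $z$ satisfies $|Q|\le6Y+C\ell^2<7Y$ on $\{|s|\le10\ell\}$.

On the other hand, $\mathcal D_1$ contains a curve $\tau e+O(\tau^2)$, where $e$ is a unit vector with vertical component $\alpha$. As $\tau$ runs over $[-8\ell,8\ell]$, this curve passes from $y<-7Y$ to $y>7Y$. It therefore meets the graph of $Q$ at some $z^*$, and $|u(z)|=|\phi-v(z^*)|\le3\phi$. By (4.3),
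$$|u|\le3\phi,\quad |\nabla g_1|+|\nabla g_2|\le C\phi/h\qquad\text{on }\{|s|\le9\ell,\ |y|\le2Y\}. \tag{4.7}$$

*Step 2: cancellation.* We claim that, for $|s|\le6\ell$ and every interval $I\subseteq[-Y,Y]$,
$$\Big|\int_I\partial_{s_1}u(s,y)\,dy\Big|\le C\phi Yh^{-1/2}. \tag{4.8}$$
Where $u\ne0$, differentiating along the level graph gives $\partial_{s_1}u=-\partial_{s_1}Q\,\partial_yu$. By Lemma 4.2(c), $|\partial_{s_1}u|\le CY^{1/2}|\partial_yu|$ at such points. The inequality extends by continuity to points where $\nabla u\ne0$, and is trivial at the rest.

Fix $s$, and let $E=\{|y|<Y:\partial_yu\ne0\}$, which we may assume nonempty. On $E$ put $\theta=-\partial_{s_1}u/\partial_yu$. Lemma 4.2(b) gives
$$|\theta(y)-\theta(y')|\le C|y-y'|^{1/2}\le C(h^{1/2}+|y-y'|h^{-1/2})$$
when the two values of $u$ are distinct and nonzero. Such pairs are dense in $E\times E$, so the bound holds throughout $E\times E$. With the same $C$, define
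$$\Theta(y)=\inf_{y'\in E}\{\theta(y')+C|y-y'|h^{-1/2}\}.$$
Then $\Theta$ has Lipschitz constant $Ch^{-1/2}$, $|\Theta|\le CYh^{-1/2}$ on $[-Y,Y]$, and $|\Theta-\theta|\le Ch^{1/2}$ on $E$. By (4.7),
$$\int_I\partial_{s_1}u\,dy=-\int_I\Theta\,\partial_yu\,dy+O(\phi Yh^{-1/2}).$$
Integration by parts now proves (4.8).

*Step 3: two flat pieces.* Suppose the mean of $v$ over a flat piece of $m$-dimensional volume $\asymp\ell^m$ is at least $\phi/8$ in absolute value. Thickening the piece by $ch$ in its normal direction makes $v$ visible at volume $h^{1+m/2}\ge V_0$. For the pieces used below, the thickened set is defined by at most three quadratic inequalities.

We may therefore assume that the disc $\{|s|\le\ell,\ y=0\}$ contains a point $z'$ with $v(z')<\phi/2$. This point is within $C\ell^2$ of $\mathcal D_2$, so $|u(z')|\le C\xi^2\phi$. Hence
$$g_1(x_0)-g_1(z')\ge\phi/3. \tag{4.9}$$
Since $|\nu\cdot z'|\le Y$, Lemma 4.2(c) applied to $g_1$ shows that its contour at $z'$ has a unit normal $\nu'$ with
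$$|\nu'-\nu|\le C(\ell+Y^{1/2})\le C\xi\alpha\le\alpha/2.$$
The tangent planes to the contours of $g_1$ at $x_0$ and $z'$ thus have equations $s_1=a_0(s_2,y)$ and $s_1=a_1(s_2,y)$. Here $a_0,a_1$ are affine, and are bounded by $5\ell$ on $W=\{|s_2|\le\ell,\ |y|\le Y\}$.

Let $S_0,S_1$ be the parts of these planes over $W$. Each has $m$-dimensional volume $\asymp|W|/\alpha\asymp\ell^m$, and lies within $C\ell^2$ of its contour. By (4.7), $g_1$ is within $C\xi^2\phi$ of $g_1(x_0)$ on $S_0$, and within $C\xi^2\phi$ of $g_1(z')$ on $S_1$.

The means of $g_2$ over $S_1$ and $S_0$ differ by
$$|W|^{-1}\int_W\int_{a_0}^{a_1}\partial_{s_1}u\;ds_1\,ds_2\,dy.$$
For fixed $s$, the sets $\{y:a_0<s_1<a_1\}$ and $\{y:a_1<s_1<a_0\}$ are intervals. By (4.8), the difference is at most $C\phi\ell h^{-1/2}=C\xi\phi$ in absolute value. For small $\xi$, (4.9) now shows that the means of $v$ over $S_0$ and $S_1$ differ by at least $\phi/4$. One of them is at least $\phi/8$ in absolute value, as required.

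**Case 2: $M\ge A\phi/h$.** Let the maximum $M$ be attained at $x_1$. On $\mathcal B(x_0,2\eta)$, the gradient of $g_1$ is within $C\phi/h$ of the gradient of its Taylor polynomial at $x_0$. For large $A$, the latter gradient is bounded by $2M$ on $\mathcal B(x_0,\eta)$, and so has Lipschitz constant $CM/\eta$ on $\mathcal B(x_0,2\eta)$. Hence there is $\eta_1=c\eta\le\eta$, with $c$ independent of $A$, such that
$$|\nabla g_i-\nabla g_1(x_1)|\le M/2\quad\text{on }\mathcal B(x_1,\eta_1),\qquad i=1,2.$$

Take origin $x_1$ and vertical direction $\nabla g_1(x_1)$. Put $t_0=g_1(x_1)$ and $\Delta=M\eta_1/8$, and choose $A$ so large that $\Delta\ge3\phi$. On $[-\eta_1,\eta_1]$, each $f_i=g_i(0,\cdot)$ has derivative in $[M/2,3M/2]$ and takes every value in $[t_0-2\Delta,t_0+2\Delta]$. The contour normals there are within $\pi/6$ of vertical. We thus obtain level graphs $P_{i,t}$ for all these levels $t$, and they increase with $t$.

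Let $L=\min(h^{1/2},\phi^{1/q})$, and consider $|s|\le L$. If a point $z$ lies between $P_{i,t}$ and $P_{i,t'}$, where $t<t'$, then $g_i(z)\in[t,t']$. For otherwise Lemma 4.2(a,c) would give a level graph through $z$ that meets neither of them. At $s=0$ that graph would lie where $f_i\in[t,t']$, a contradiction. It follows that $g_i(s,\cdot)$ is nondecreasing between $P_{i,t_0-2\Delta}(s)$ and $P_{i,t_0+2\Delta}(s)$.

Take $[a,b]=[t_0-\Delta,t_0+\Delta]$. Because $|v|\le2\phi<\Delta$, a graph $P_{1,t}$ with $t\in[a,b]$ lies between the two graphs $P_{2,t_0\pm2\Delta}$ at $s=0$, and meets neither for $|s|\le L$. The same holds with the indices exchanged. The monotonicity hypothesis of Lemma 4.3 is therefore satisfied.

By (4.4), $P_{2,t}(0)-P_{1,t}(0)\ge\phi/(2M)$, so $J(0)\ge\phi\eta_1/8$. Also $b-a\le Ch$, since $M\le C$. Lemma 4.3, with $H=\eta_1$, gives visibility at volume $V(L)\ge V_0/2$.

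**Case 3: $\alpha\ell<h$ and $M<A\phi/h$.** Now $|g_i-g_i(x_0)|\le\phi/4$ on a ball $\mathcal B(x_0,c_1h)$, for $i=1,2$ and some $c_1>0$. In the frame of $x_0$ for $g_i$, let
$$Z_i=\{|s|<c_2h^{1/2},\ |y|<c_2h\}.$$
If $z\in Z_i$ and $g_i(z)\ne g_i(x_0)$, Lemma 4.2(b,c) shows that the level graph $Q$ through $z$ has $|Q(0)|\le Cc_2h$. For small $c_2$ this is at most $c_1h$. Thus $|g_i-g_i(x_0)|\le\phi/4$ on $Z_i$, and $v\ge\phi/2$ on $Z_1\cap Z_2$.

Since $\alpha<h^{1/2}/\xi$, this intersection contains a cylinder of radius $ch^{1/2}$ and height $ch$. Its volume is at least $cV_0$. This completes the proof. ∎

### 4.2. Proof of Theorem 3.2

Here $h$ is again the bandwidth. By Theorem 3.1 and the Borel–Cantelli lemma, with probability one $\sup_{\mathcal S_\varepsilon}|\bar g_{n_0}-g|=O(\delta_n)$ for each $\varepsilon>0$. Since the pilot is constant on its contours,
$$|g(z)-g(x)|\le C\delta_n=o(h^2)\qquad\text{for }x\in\mathcal S_\varepsilon,\ z\in\hat{\mathcal D}(x)\cap\mathcal S_\varepsilon. \tag{4.10}$$

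(i) Condition on the pilot, and let $\omega$ be normalised arc length on the averaging curve. Then $\tilde g(x)$ is the mean of $n-n_0\sim n$ independent copies of $\Psi(X)$, where
$$\Psi(\zeta)=h^{-2}\int K\{(z-\zeta)/h\}\,\omega(dz).$$
Since $\lambda h\to0$, Taylor expansion and (4.10) give
$$E\Psi=g(x)+\tfrac12k_2h^2\nabla^2g(x)+o(h^2).$$

Write $(K*K)(z)=k(|z|)$. Then
$$\int\Psi^2=h^{-2}\iint k(|z-z'|/h)\,\omega(dz)\,\omega(dz').$$
The curvature of the curve is bounded, so chords and arcs have ratio $1+o(1)$ and the total length is asymptotic to $2\lambda h$. As $k$ is continuous with compact support,
$$\int\Psi^2\sim h^{-2}(2\lambda)^{-2}\int_{-\lambda}^\lambda\!\int_{-\lambda}^\lambda k(|t-t'|)\,dt\,dt'=n\sigma_n^2\asymp(\lambda h^2)^{-1}\to\infty.$$
Thus $\operatorname{var}\Psi=\{g(x)+o(1)\}n\sigma_n^2$. Moreover $0\le\Psi\le C/(\lambda h^2)=o(n\sigma_n)$, so Lindeberg's theorem gives the limit law.

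The bounds $O(h^2)$ for bias and standard deviation are uniform over $\mathcal G$, on the event of probability $1-o(1)$ provided by (3.1). The same argument applies to $\mathcal D(x)$.

(ii) In the frame of any $x\in\mathcal T$, we have $|\partial_yg|\ge c$ on a ball of fixed radius. By (4.10), within a smaller ball of fixed radius $\hat{\mathcal D}(x)$ is within $C\delta_n$ of $\mathcal D(x)$. Following it for a distance $\delta_n^{1/2}$ shows that its tangent at $x$ has slope $O(\delta_n^{1/2})$.

It is therefore a level graph $\hat P$, with $|\hat P-P|\le C\delta_n$ on a fixed interval. The argument for (4.3), applied on intervals of length $\delta_n^{1/q}$, gives $|\hat P^{(j)}-P^{(j)}|\le C\delta_n^{1-j/q}$ on a smaller fixed interval.

Write the two averages as integrals over $s$, against probability densities $\hat\varpi$ and $\varpi$. The elements of arc length differ by $O(\delta_n^{1/2})$, and the endpoints differ by $O(\delta_n)$. Hence
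$$\int|\hat\varpi-\varpi|\le C\{\delta_n^{1/2}+\delta_n/(\lambda h)\}=o(h).$$
By Bernstein's inequality on a lattice of polynomial size, and $(C_K)$, the stochastic errors of $\hat g$ and $\nabla\hat g$ are almost surely $O\{(\beta_n/h^2)^{1/2}\}$ and $O\{(\beta_n/h^4)^{1/2}\}$, uniformly near $\mathcal T$. Since $\gamma<1/5$, it follows that $\hat g-g=o(h)$ and $\nabla\hat g=O(1)$ there. With $F=\hat g-g(x)$,
$$\tilde g(x)-\check g_{\rm cont}(x)=\int\{F(s,\hat P(s))-F(s,P(s))\}\hat\varpi\,ds+\int F(s,P(s))(\hat\varpi-\varpi)\,ds.$$
The first term is $O(\delta_n)$ and the second is $o(h^2)$. Independence of $\hat g$ and the pilot was not used. ∎

### 4.3. Proof of Theorem 3.3

Put $L=\phi^{1/q}$, so that $L\ge h$ and, as $q>2p$, $L^2\ge h$. We show that, for $g_1,g_2\in\mathcal G^+$, condition (4.1) implies visibility at volume $V(L)\asymp h^2L^{m-2}$. The deduction at the start of Section 4.1 then proves the theorem. Since $L^d\ge V(L)$, we are done whenever $v\ge\phi/8$ on a ball of radius $cL$ within $CL$ of $x_0$.

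Let $e_1,e_2$ be the vectors given by $(C_+)$ at $x_0$. Suppose $e_1\cdot e_2\le0$. Consider the cone with vertex $x_0$ and half-angle $\pi/12$ about the bisector of $e_1$ and $-e_2$. On it, near $x_0$, we have $g_1\ge g_1(x_0)$ and $g_2\le g_2(x_0)$, so it contains such a ball.

Otherwise take origin $x_0$, and the bisector of $e_1$ and $e_2$ as the vertical. Near $x_0$ both functions are nondecreasing in all directions within $\pi/12$ of vertical. The cones below have this half-angle. Put $f_i=g_i(0,\cdot)$.

If $f_1(-L)>f_2(-\eta)+\phi/8$, then $v>\phi/8$ on the intersection of the upward cone at $(0,-L)$ and the downward cone at $(0,-\eta)$. This again supplies a ball. The case $f_2(L)<f_1(\eta)-\phi/8$ is symmetric. Suppose then that neither inequality holds, and for $k\ge0$ put
$$a_k=f_2(-\eta)+(1+2^{-k})\phi/8,\qquad b_k=f_1(\eta)-(1+2^{-k})\phi/8.$$
Then $\phi/2\le b_k-a_k\le Ch$, and $f_i(-L)<a_k<b_k<f_i(L)$ for $i=1,2$.

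Let $H_k$ be the least $H\in[\eta,L]$ such that $f_1(-H)\le a_k$ and $f_2(H)\ge b_k$. This sequence is bounded, so there is a first $k$ with $H_{k+1}\le4H_k$. For that $k$ we have $H_k\ge4^k\eta$. Take $a=a_{k+1}$, $b=b_{k+1}$ and $H=H_{k+1}$.

Each $f_i$ takes each value $t\in[a,b]$ at some point of $[-H,H]$. Within $CL$ of $x_0$, the contour through that point avoids the upward cone at $(0,L)$. Its tangent plane therefore contains no direction within $\pi/24$ of vertical. Lemma 4.2(a) supplies the graphs $P_{i,t}$, and the monotonicity hypothesis of Lemma 4.3 holds.

It remains to bound $J(0)$, which we do from (4.6). For $y<-\eta$ we have $\chi(f_2)=a$, and for $y>\eta$ we have $\chi(f_1)=b$. The integrand is thus nonnegative in both ranges. On $[-\eta,\eta]$ it is at least $v-\phi/2\ge\phi/4$, by (4.4).

If $H_k>\eta$, then either $f_1>a_k$ on $(-H_k,-\eta]$ or $f_2<b_k$ on $[\eta,H_k)$. On that interval the integrand is at least $2^{-k}\phi/16$. In every case,
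$$J(0)\ge2^{-k}\phi H_k/16\ge\phi(\eta H_k)^{1/2}/16\ge\phi(\eta H)^{1/2}/32.$$
Lemma 4.3 completes the proof. ∎

### 4.4. Proof of Theorem 3.4

We use two standard testing bounds [12, Theorems 2.2 and 2.5].

- If two distributions have bounded Kullback–Leibler divergence, the larger error probability of any test between them is bounded away from zero.
- The same holds for $N+1$ distributions, as $N\to\infty$, if their average divergence from one of them is at most $\frac1{10}\log N$.

Let $\mathcal B_0$ be a ball containing all points within distance $1$ of $\mathcal S$. We construct functions $G$ with $1\le G\le C$ on $\mathcal B_0$. The corresponding density equals $c_*G$ on $\mathcal B_0$, for a small fixed $c_*$, and its remaining mass, at least $1/2$, is uniform on a disjoint unit cube. The $\chi^2$ bound shows that the divergence between two $n$-samples is at most $Cn\int_{\mathcal B_0}(G-G')^2$.

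Let $\psi$ and $\psi_1$ be infinitely differentiable functions on $\mathbb R^m$ and $\mathbb R$. They take values in $[0,1]$, are supported in the unit balls, and equal $1$ at $0$.

*The rate $r_n$.* Put $\phi=h^p$ and $L=\phi^{1/q}\ge h$. Choose $N\asymp h^{-1}$ points $(0,y_j)\in\mathcal S_\varepsilon$, spaced $2h$ apart, and define
$$G_0=C+y,\qquad G_j=G_0+\phi\,\psi(s/L)\,\psi_1\{(y-y_j)/h\}.$$
These have bounded $\|\cdot\|_p$ norms on $\mathcal B_0$. Their gradients are within $O(\phi/h)=o(1)$ of the vertical unit vector, so $(C_+)$ holds.

Each contour of $G_j$ has the form $y=t+\phi\Upsilon(s/L)$, where
$$\Upsilon(\varsigma)=-\psi(\varsigma)\,\psi_1\{(t-y_j)/h+(\phi/h)\Upsilon(\varsigma)\}.$$
Since $\phi/h\to0$, implicit differentiation bounds each derivative of $\Upsilon$ uniformly. As $\phi L^{-q}=1$, condition $(C_q)$ holds for large $B$ and small $\rho$.

The hypotheses are $c_*\phi$ apart in the uniform norm, and their divergences are at most $Cn\phi^2hL^m$. Taking $\phi=cr_n$ proves the uniform bound. Using only $G_0$ and $G_1$, with $n\phi^2hL^m=1$, proves the bound at a point.

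*The rate $r_n'$.* Let $\Phi$ be infinitely differentiable and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a small fixed $\xi>0$, put
$$L=h^{1/q},\qquad w(s)=h+\xi|s|^2,\qquad \delta(s)=h\psi(s/L),$$
$$G_j=1+h^p\Phi(U_j),\qquad U_j=\{y-j\delta(s)\}/w(s),\qquad j=0,1.$$
Place the origin so that $(0,h)$ is the point of interest. There $G_0-G_1=h^p$.

Every point lies on a graph $y=j\delta+tw$ with $0\le t\le1$, or on a vertical translate of one of the two extreme graphs, along which $G_j$ is constant. Over $\mathcal B_0$ these graphs have bounded $\|\cdot\|_q$ norms, and slopes at most $1/4$ for small $\xi$ and $h$. Also $\partial_yG_j\ge0$. Conditions $(C_q)$ and $(C_+)$ follow.

The derivatives of $w$ and $y-j\delta$ of order $k\ge1$ are $O(h^{1-k})$, and $w\ge h$. Applying Leibniz's rule inductively to $wU_j=y-j\delta$ shows that the derivatives of $U_j$ of order $k$ are $O(h^{-k})$ wherever $0\le U_j\le1$. Those of $G_j$ are therefore $O(h^{p-k})$ for $k\ge1$, and $(C_p)$ holds.

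Finally, $|G_0-G_1|\le Ch^{p+1}/w$, and the difference vanishes unless $|s|\le L$ and $0\le y\le2w$. Hence
$$\int(G_0-G_1)^2\le Ch^{2p+2}\int_{|s|\le L}\frac{ds}{h+|s|^2}\le Ch^{2p+2}\times\begin{cases}h^{-1/2},&d=2,\\ \log(1/h),&d=3,\\ h^{(d-3)/q},&d\ge4.\end{cases}$$
With $h^p=r_n'$ the divergence is bounded, and the theorem follows. ∎
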